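# Sharp Limits on In-Context Recombination of Skills Never Seen Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn and Goyal (2023) bound the in-context errors of an exact next-token predictor on tasks that a single derivation tree of the pretraining grammar expresses. They also observe transformers combining functions that share no training document, which their theorems do not cover. We determine how well an exact predictor with greedy decoding can do this, over all document distributions. Consider the task $g(f_1(x),\dots,f_r(x))$ for independent random functions on $N$ objects, with $r$ fixed, at most $\sqrt N$ demonstrations, and no document using all the functions. When the answer is requested first, the best accuracy is $\Theta(N^{-1/(h+1)})$. Here $h$ counts the $f_i$ such that all the other functions may share a document. For two functions the rate is $N^{-1/2}$, and it is attained through longest increasing subsequences. For a chain of a fixed number of random permutations, accuracy also tends to zero, although we do not determine the rate in general. Chain-of-thought prompting can reach accuracy one with single-skill documents. But at any fixed positive number of demonstrations, its accuracy is $O(1/N)$ if the source has bounded mean document length and gives constant weight to a few simple scripts.

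---

Can a language model combine, in context, skills that it only ever saw apart? Hahn and Goyal (2023) explain in-context learning (ICL) by compositional structure in the pretraining data, modeled by a Compositional Attribute Grammar (CAG). Their Theorem 1 shows that the exact predictor makes $O(R_n+\mathrm D[\tau_\phi])$ errors on $n$ prompts. Here $R_n$ is the cost of $n$-fold repetition, and $\mathrm D[\tau_\phi]$ is the size of a derivation tree expressing the task $\phi$. Their Theorem 2 treats chain-of-thought prompts one step at a time, averaging over the function used in the other step.

The hypothesis of their Theorem 1 means that the whole task occurs, with some probability, inside one document. Their experiments go further by keeping two functions in disjoint sets of documents. Transformers then fail to compose the two directly, but succeed with a chain of thought. Their summary table has no theoretical prediction for this setting.

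It is not obvious what to expect. Greedy decoding takes a weighted vote among all documents that match the prompt, and a vote can be right when no voter knows the answer. The votes are real numbers of unlimited precision, and each voter may consult entire function tables.

This paper contributes:

1. matching upper and lower bounds on answer-first accuracy for two-level tasks, for every pattern of co-occurrence among their skills (Theorem 1);
2. bounds for chains of permutations, including a source that composes a long chain almost perfectly although no document uses all of it (Theorem 2);
3. a proof that chain-of-thought prompting can recombine separated skills, and that mixing in simple documents destroys this ability (Theorem 3).

| Task | Largest sets of skills in one document | $h$ | Best accuracy |
|---|---|---|---|
| $g(f(x))$ | $\{f\},\{g\}$ | 1 | $N^{-1/2}$ |
| $g(f_1(x),f_2(x))$ | $\{g\},\{f_1,f_2\}$ | 0 | $N^{-1}$ |
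| $g(f_1(x),f_2(x))$ | $\{g,f_1\},\{f_2\}$ | 1 | $N^{-1/2}$ |
| $g(f_1(x),f_2(x))$ | $\{g,f_1\},\{g,f_2\}$ | 2 | $N^{-1/3}$ |
| $g(f_1(x),\dots,f_r(x))$ | all sets omitting one skill | $r$ | $N^{-1/(r+1)}$ |

*Table 1: Instances of Theorem 1, up to constant factors, for answer-first prompts with at most $\sqrt N$ demonstrations. Chance accuracy is $1/N$.*

## 1 A Formal Bound on Recombination

### 1.1 Setup

**World Model.** The universe is $\Omega=\{1,\dots,N\}$ with $N\ge2$. The alphabet $\Sigma$ consists of $\Omega$ and a separator $s\notin\Omega$. The upper bounds on accuracy also hold, with the same proofs, when $s\in\Omega$.

A *world* consists of $L=r+1\ge2$ independent, uniformly random functions, called *skills*:
$$f_1,\dots,f_r:\Omega\to\Omega,\qquad g:\Omega^r\to\Omega .$$
An input $x$ has intermediate values $z=(f_1(x),\dots,f_r(x))$ and answer $y=g(z)$. For $r=1$ this is the Composition task of Hahn and Goyal. Any other functions in the corpus are independent of the skills and are held fixed.

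**Restricting Co-occurrence.** A *pattern* $\mathcal S$ is a family of sets of skills that is closed under taking subsets, contains every singleton, and omits the set of all skills. An *$\mathcal S$-source* is a mixture
$$p=\sum_{S\in\mathcal S}\alpha_S\,p_S .$$
The weights $\alpha_S$ do not depend on the world. Each $p_S$ is a distribution on $\Sigma^*$ with finite expected length, and it may depend arbitrarily on the skills in $S$, but on no others.

For example, sample derivation trees independently of the function tables, and keep only trees whose set of skills lies in $\mathcal S$. Their yields form an $\mathcal S$-source. We do not otherwise assume a grammar.

**Prediction.** We use the predictor of Hahn and Goyal. Let $\#_d(u)$ count the occurrences of $u$ in the document $d$, and put
$$W(u)=\sum_d p(d)\,\#_d(u),\qquad M(y\mid u)=\frac{W(uy)}{W(u)} .$$
Greedy decoding outputs the $y\in\Sigma$ maximizing $W(uy)$, with ties broken by a fixed order. Splitting the sum by components gives
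$$W(uy)=\sum_{S\in\mathcal S}W_S(uy),\tag{1}$$
where $W_S$ depends only on the skills in $S$.

**Prompts.** Draw pairwise distinct inputs $x_1,\dots,x_m$ uniformly, where $m\le N$. The prompt consists of one line for each of the first $m-1$ inputs, followed by $x_m$. Lines have one of three formats:
$$\text{Raw: } x\,y\,s\qquad \text{Explanation: } x\,y\,z_1\cdots z_r\,s\qquad \text{ChainOfThought: } x\,z_1\cdots z_r\,y\,s .$$
We call the first two *answer-first*. The *accuracy* is the probability, over worlds and inputs, that greedy decoding correctly produces all objects in the rest of line $m$.

### 1.2 Recombination Bound

For a pattern $\mathcal S$, let $h$ be the number of indices $i$ such that the set of all skills except $f_i$ belongs to $\mathcal S$. Put
$$c_L=\frac{L}{L+1}\,(L+1)^{-1/L}.$$
Then $c_L>1/3$ for $L\ge2$, and $c_L\to1$ as $L\to\infty$.

**Theorem 1 (Answer-First Prompting).** *Fix a pattern $\mathcal S$, an answer-first format, and $1\le m\le N$. The supremum $\mathrm{Acc}^*$ of the accuracy over all $\mathcal S$-sources satisfies*
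$$\mathrm{Acc}^*=\Theta\!\left(N^{-1/(h+1)}+\frac{m-1}{N^r}\right),\tag{2}$$
*with constants depending only on $r$. If $\mathcal S$ contains every proper subset of the $L$ skills, then*
$$c_L\,N^{-1/L}\;\le\;\mathrm{Acc}^*\;\le\;6\,N^{-1/L}+\frac{m-1}{N^r}.\tag{3}$$

The proof is in Appendix B.

**Remarks.** The second term in (2) accounts for queries whose intermediate values coincide with those of a demonstration. It matters only for $r=1$.

For fixed $r$ and $n=o(N)$, the expected number of errors on the first $n$ prompts is therefore $(1-o(1))n$ for every $\mathcal S$-source. So the hypothesis that one tree expresses the task cannot be weakened to the hypothesis that every proper subset of its skills occurs together.

The upper bound uses only the additive form (1), and allows scores of either sign. It therefore also applies to sums of logits of separately trained models, a form of composition studied by Kumar et al. (2026), provided each model depends only on the skills in one $S\in\mathcal S$.

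**Proof Intuition.** Regard each $z\in\Omega^r$ as a cell with label $g(z)$. Components that do not know $g$ supply a fixed score for each cell and label. Components that know $g$ can adjust scores only along entire lines of cells, or along larger subspaces.

Suppose a fraction $\delta$ of the cells is answered correctly. An exchange argument shows that their labels can be recovered from the set of these cells and the multiset of their labels on each line. The set costs about $\log(1/\delta)$ bits per cell to describe, and so does each of the $h$ directions. Random labels need $\log N$ bits per cell. Hence $(h+1)\log(1/\delta)\gtrsim\log N$.

For the converse, we construct $h+1$ tests. On the correct label they coincide, and all pass with probability about $\delta$. On a wrong label they are independent, and all pass with probability about $\delta^{h+1}$.

**Two Functions.** For $r=1$ and $m=o(\sqrt N)$, Appendix B.4 gives
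$$(2-o(1))\,N^{-1/2}\le \mathrm{Acc}^*\le(e+o(1))\,N^{-1/2}.\tag{4}$$
Without demonstrations, a predictor that knows only one of the two functions has accuracy $O(\log N/N)$. Voting thus gains a factor of nearly $\sqrt N$, and no source gains more.

**Role of Hidden Values.** The obstacle is that $z$ is not shown. Compare the MissingLink task, which presents $x$ and $y=g(f(x))$ in either order and asks for $f(x)$. Let one component vote for $\{f(x),f(y)\}$ and another for $g^{-1}(\{x,y\})$. The correct object gets both votes, and a different object does so with probability at most $2/N$. By Lemma 5 below, a source that separates $f$ from $g$ attains accuracy at least $1-2/N$ on this task.

### 1.3 Longer Chains

In this subsection the skills are $L\ge2$ independent uniform *permutations* $f_1,\dots,f_L$ of $\Omega$, and the task is $f_L\circ\dots\circ f_1$. The intermediate values are those along the chain. The other definitions are unchanged.

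**Theorem 2 (Chains of Permutations).** *For either answer-first format:*

*(a) If some two skills lie in no common member of $\mathcal S$, every $\mathcal S$-source has accuracy at most $4/\sqrt{N-m+1}$.*

*(b) For fixed $L$ and any pattern $\mathcal S$, the accuracy tends to zero as $N-m\to\infty$, uniformly over $\mathcal S$-sources.*

*(c) If $\mathcal S$ contains every proper subset of the skills, some $\mathcal S$-source has accuracy at least $c_LN^{-1/L}$.*

The proof is in Appendix C. The bound in (c) tends to one when $L/\log N\to\infty$, so (b) needs a restriction on $L$. Part (b) uses the density Hales–Jewett theorem, and we do not know whether the exponent in (c) is optimal for $L\ge3$.

### 1.4 Chain-of-Thought Prompting

We return to the task $g(f_1(x),\dots,f_r(x))$. After $x$, a ChainOfThought line has one *column* for each skill, in the order $f_1,\dots,f_r,g$.

An *$S$-line* is generated as follows. Its input is uniform. Each column in $S$ is computed by its skill from the earlier tokens of the line. Every other column is a fresh uniform object.

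The *$S$-script* prints $m-1$ independent $S$-lines and begins one more. At the first column of that line outside $S$, it repeats the line's input and stops. A source is *$(\varepsilon,m)$-broad* if
$$p(d)\ge\varepsilon\cdot\Pr[\text{the $S$-script prints }d]$$
in every world, for every $S\in\mathcal S$ and every $d$ whose $m$ inputs are distinct.

**Theorem 3 (Chain-of-Thought Prompting).**

*(a) For each $n\le N$, there is a source whose documents each use one skill and whose ChainOfThought accuracy is one for all $2\le m\le n$.*

*(b) Let $m\ge2$. Every $(\varepsilon,m)$-broad $\mathcal S$-source with expected document length at most $\Lambda$ has ChainOfThought accuracy at most*
$$\frac{2\Lambda}{\varepsilon N}+\frac{m^2}{N}.$$

The proof is in Appendix D.

**Which Grammars Are Broad?** Take a CAG whose production probabilities do not depend on $N$. Suppose it can print, concatenate, bind a variable to the value of a skill, and bind a variable to a uniform object. For fixed $r$, the $S$-script is then a derivation tree with $O(m)$ nodes, so it has probability $e^{-O(m)}$. A loop rule with a power-law number of iterations improves this to $\varepsilon=m^{-O(1)}$. Discarding the trees forbidden by $\mathcal S$ only raises these probabilities.

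If $\Lambda$ is bounded, accuracy is thus $O(1/N)$ at each fixed $m\ge2$. With the loop rule, it is $o(1)$ throughout $2\le m\le N^c$, for some $c>0$.

**Proof Intuition.** In (a), the documents that do not know the current step are exactly indifferent among its possible values, so the informed documents decide. In (b), a document that leaves a column unexplained pays a factor $1/N$ to guess the correct token. A document that simply repeats the input there pays only $\varepsilon$, and wins the vote.

### 1.5 Comparison to Hahn and Goyal (2023)

Hahn and Goyal argue that ChainOfThought is better than Explanation by comparing two upper bounds on the error. For separated skills, Theorems 1 and 3(a) prove a separation. The best ChainOfThought accuracy is one. The best Explanation accuracy tends to zero for fixed $r$ and $m=o(N)$, although its demonstrations contain the same information. This comparison concerns greedy decoding, as in their experiments.

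Their guarantees survive the addition of other data, up to constants. Theorem 3(b) rules out such a guarantee for recombination. For example, let $r=1$, and take a grammar satisfying their hypotheses that expresses $g$ and does not depend on $f$. By their Theorem 2, it learns the second step with $O(R_n+\mathrm D[\tau_g])$ errors. Now mix it equally with a grammar for $f$ of the kind described above. The proof of Theorem 3(b) shows that the second step fails with probability $1-O(1/N)$ at every fixed $m\ge2$, even when the correct first step is supplied. Adding documents about the first skill removes the ability to apply the second in this prompt.

Their main experiments use $N=30$ and 14 demonstrations, where asymptotic statements say little. At those parameters, Appendix B.4 bounds the answer-first accuracy of every separated source by $0.73$, averaged over worlds. A network exceeding that average would owe the excess to its inductive bias.

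## 2 Discussion and Related Work

**Composing Separately Learned Knowledge.** Balesni et al. (2024) find that language models fail to compose synthetic facts learned from separate documents unless they use a chain of thought. Prystawski et al. (2023) prove an advantage for intermediate steps for a risk minimizer trained on local parts of a chain-structured Bayesian network. Tong et al. (2026) note that a Bayesian latent-task predictor cannot put posterior mass on a task of prior probability zero. They obtain convergence by composing single-step prompts, with a separate discrepancy term for decoding in the full context. Zero posterior mass does not by itself limit greedy accuracy, as Theorem 2(c) shows. To our knowledge, the best accuracy over all sources had not been determined, even for two functions.

**Greedy Decoding as Voting.** The view of low-temperature decoding as a vote among the authors of a corpus is due to Zhang et al. (2024). Abreu et al. (2025) study two-hop questions that span two experts. They attribute success to a simplicity bias of the learner, and observe that a chain of thought reduces the problem to choosing an expert at each step. Theorem 3(a) implements that observation, using the random-column documents from the proof of Hahn and Goyal's Theorem 2. Theorem 1 quantifies what voting achieves without any bias of the learner.

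**Origins of the Techniques.** Lemma 4 is a multiclass form of the argument of Chow (1961) for threshold functions. For $r=1$ it is the cyclic monotonicity of Rockafellar (1966), and the ensuing count extends the first-moment bound for increasing subsequences (Hammersley, 1972). Components that each miss one skill resemble number-on-the-forehead players (Chandra et al., 1983). Ramsey arguments are standard in that model, and Beame et al. (2010) use counting there for random functions. Our components send unbounded real vectors, but these can only be added. The parity obstruction in Theorem 2(b) goes back to Minsky and Papert (1969).

**Limitations and Future Work.** Our results concern exact predictors and independent random skills. Structured skills can be easier to combine, and trained networks need not agree with $M$ on very rare prompts. The sources attaining the bounds are artificial, and their voting margins may be tiny. The main question left open is the rate in Theorem 2(b).

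## 3 Conclusion

For two-level compositions of random functions, the best answer-first accuracy of an exact next-token predictor is determined, up to constants, by one integer read off from the co-occurrence pattern. Intermediate steps can remove this limit, but not for broad sources. Extending the theory of Hahn and Goyal to robust recombination of skills never seen together therefore requires assumptions about the learner as well as the data.

## A Preparatory Lemmas

Fix a family $\mathcal A$ of subsets of $\{1,\dots,r\}$ and real numbers $c(z,y)$ for $z\in\Omega^r$, $y\in\Omega$. Write $z_A$ for the restriction of $z$ to $A$.

A *labeling* is a map $\lambda:T\to\Omega$ with $T\subseteq\Omega^r$. It is *realizable* if there are real arrays $b_A$ such that, for each $z\in T$, the label $\lambda(z)$ is the unique maximizer of
$$y\mapsto c(z,y)+\sum_{A\in\mathcal A}b_A(z_A,y).\tag{5}$$
Its *signature* consists of $T$ and, for each $A\in\mathcal A$, the multiset $\{(z_A,\lambda(z)):z\in T\}$.

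**Lemma 4.** *Distinct realizable labelings have distinct signatures.*

*Proof.* Suppose $\lambda\ne\lambda'$ are realizable and share a signature. Take arrays $b_A$ realizing $\lambda$. The sum over $z\in T$ of (5) at $\lambda(z)$ strictly exceeds the sum at $\lambda'(z)$. Each $b_A$ contributes equally to the two sums, because the multisets agree. Hence
$$\sum_{z\in T}c(z,\lambda(z))>\sum_{z\in T}c(z,\lambda'(z)).$$
Arrays realizing $\lambda'$ give the reverse inequality, a contradiction. ∎

The next lemma turns a voting scheme into a source.

**Lemma 5.** *For each $S\in\mathcal S$, let $\sigma_S(u,y)$ be real scores depending only on the skills in $S$, defined for $y\in\Sigma$ and strings $u$ of lengths $1,\dots,t_0$. There is an $\mathcal S$-source with the following property in every world: whenever $\sum_S\sigma_S(u,\cdot)$ has a unique maximizer, greedy decoding outputs it after $u$.*

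*Proof.* There are finitely many worlds and strings. After centering and applying one common positive scaling, we may assume $\sum_y\sigma_S(u,y)=0$ and $|\sigma_S|\le1$.

Use equal mixture weights. Let $p_S$ draw $t\in\{1,\dots,t_0\}$ with probability proportional to $\gamma^t$, draw $u\in\Sigma^t$ uniformly, and append $y$ with probability $(1+\sigma_S(u,y))/|\Sigma|$. For $|u|=t$, documents shorter than $t+1$ contribute nothing to $W(uy)$, and longer ones carry an additional factor of at most $\gamma$. Up to a positive factor independent of $y$,
$$W(uy)=|\mathcal S|+\sum_S\sigma_S(u,y)+O(\gamma).$$
A small enough $\gamma$ preserves all of the finitely many strict inequalities. ∎

When applying Lemma 5, we specify only the scores for the answer token. Unspecified components score zero, and $s$ receives a sufficiently negative score. In the Explanation format, each later token is the value of one skill at a token already present. That skill's component alone votes for it, so these tokens cause no further errors.

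## B Proof of Theorem 1

### B.1 Upper Bound

**Isolating the Query.** Condition on the inputs, on all values of each $f_i$ except $f_i(x_m)$, and on $g$ at the cells reached by the demonstrations. This fixes the prompt $P$. Let $Z\subseteq\Omega^r$ be the set of remaining cells. The query cell $z=(f_i(x_m))_i$ is uniform in $\Omega^r$ and independent of $g|_Z$, which is also uniform.

In (1) with $u=P$, the components not containing $g$ sum to a function $c(z,y)$ that does not depend on $g|_Z$. A component $S$ containing $g$ depends on $z$ only through $z_A$, where $A=\{i:f_i\in S\}$. Let $\mathcal A$ consist of the maximal such sets $A$. Then $W(Py)$ has the form (5), with arrays $b_A$ that may depend on $g$.

To account for ties, subtract from $c(z,y)$ a small multiple of the rank of $y$ in the tie-breaking order. There are finitely many worlds, so one multiple makes the greedy choice a unique maximizer in all of them.

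**Counting Correct Cells.** For given $g$, let $K$ be the number of cells in $Z$ at which the answer is predicted correctly. The conditional accuracy is at most
$$\frac{m-1+\mathbb E K}{N^r}.\tag{6}$$
If $K\ge k$, then $g$ extends a realizable labeling of $k$ cells of $Z$. The set of realizable labelings does not depend on $g|_Z$, and $g$ extends any given one with probability $N^{-k}$. Counting signatures and applying Lemma 4 gives
$$\Pr[K\ge k]\le N^{-k}\binom{|Z|}{k}\prod_{A\in\mathcal A}\binom{N^{|A|+1}+k-1}{k}.\tag{7}$$

**Bounding the Expectation.** The family $\mathcal A$ has no set of size $r$ and exactly $h$ sets of size $r-1$. Let $q\le2^r$ be the number of its smaller sets. By maximality, $q=0$ when $h=r$.

Take $N^{r-1}\le k\le N^r$ and put $\delta=k/N^r$. In (7):

- the first binomial coefficient is at most $(e/\delta)^k$;
- each set of size $r-1$ contributes at most $(2e/\delta)^k$;
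- each smaller set contributes at most $2^{N^{r-1}+k}\le4^k$.

Therefore
$$\Pr[K\ge k]\le\left(\frac{4^q}{2N}\Big(\frac{2e}{\delta}\Big)^{h+1}\right)^{k}.$$
Set $k_0=2e\,4^qN^{r-1/(h+1)}$, which exceeds both $5$ and $N^{r-1}$. For $k\ge k_0$ we obtain $\Pr[K\ge k]\le2^{-k}$, so $\mathbb EK\le k_0+1/32$. By (6), the accuracy is at most
$$6\cdot4^q\,N^{-1/(h+1)}+\frac{m-1}{N^r}.$$
This proves the upper bounds in (2) and (3).

### B.2 Construction When All Proper Subsets Co-occur

Choose $H\subseteq\Omega^r\times\Omega$ by including each pair independently with probability $\delta$, independently of the world. The *$i$-th line* through the query cell $z$ is the set of cells that agree with $z$ outside coordinate $i$. The $L$ maximal components vote as follows.

- The component omitting $g$ gives one vote to each $y$ with $(z,y)\in H$.
- The component omitting $f_i$ gives one vote to each $y$ for which some cell $z'$ on the $i$-th line satisfies $g(z')=y$ and $(z',y)\in H$.

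Each component can compute its votes from $x_m$ and its own skills.

Condition on $z$, on $g(z)$, and on the event $(z,g(z))\in H$, which has probability $\delta$. The correct label then receives all $L$ votes. A label $y\ne g(z)$ receives the first vote with probability $\delta$, and each other vote with probability at most $(N-1)\delta/N$. These events are independent, since the lines meet only at $z$. The correct label is thus the unique maximizer with overall probability at least
$$\delta\,(1-N\delta^L).\tag{8}$$
At $\delta=((L+1)N)^{-1/L}$, this equals $c_LN^{-1/L}$. Fix an $H$ that does at least as well as the average, and apply Lemma 5. This completes the proof of (3).

### B.3 Construction for an Arbitrary Pattern

A constant guess has accuracy $1/N$, which suffices for $h=0$. Assume $h\ge1$, and let $I$ be the set of the $h$ indices in its definition. No component need know all of $z$, so we replace the test $(z,y)\in H$ by one that single-skill components can perform jointly.

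Put
$$\mu(z)=\frac1h\sum_{i\in I}z_i,\qquad w=\left\lfloor\frac{N^{h/(h+1)}}{6h}\right\rfloor .$$
If $w=0$, the constant guess already has accuracy at least $N^{-1/(h+1)}/(6h)$. Assume $w\ge1$. Call a cell $z'$ *near* if $|g(z')-\mu(z')|\le w$. For each $i\in I$, use two scores.

- The component omitting $f_i$ gives $y$ the score $N^2$ if some near cell on the $i$-th line has label $y$. We then say that $y$ *passes test $i$*.
- The component $\{f_i\}$ gives $y$ the score $-(y-z_i)^2/h$.

The scores of the second kind sum to $-(y-\mu(z))^2$, plus a term independent of $y$. Since $(y-\mu(z))^2<N^2$, labels passing all tests beat all other labels. Among them, labels closer to $\mu(z)$ score higher.

As $w\le(N-1)/2$, at least $w$ elements of $\Omega$ lie within distance $w$ of $\mu(z)$. So the query cell is near with probability at least $w/N$. Condition on $z$ and on such a value of $g(z)$. The correct label passes all tests. It is the unique maximizer unless another label within distance $w$ of $\mu(z)$ does so too.

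There are at most $3w$ such labels $y$. On each line, at most $2wh+1\le3wh$ cells $z'$ satisfy $|y-\mu(z')|\le w$, so $y$ passes the corresponding test with probability at most $3wh/N$. The tests are conditionally independent, because the lines meet only at $z$. The probability of a competitor is at most
$$3w\left(\frac{3wh}{N}\right)^h\le\frac14 .$$
By Lemma 5, some $\mathcal S$-source has accuracy at least $3w/(4N)\ge N^{-1/(h+1)}/(16h)$.

It remains to match the second term of (2). For $r\ge2$ it is at most $1/N$. For $r=1$, let the component $\{f_1\}$ copy the answer of any demonstration with $f_1(x_j)=f_1(x_m)$. This succeeds with probability at least
$$1-(1-1/N)^{m-1}\ge(1-e^{-1})\frac{m-1}{N}.$$
Taking the better of the two sources proves (2). ∎

### B.4 Constants for Two Functions

For $r=1$, inequality (7) gives $\Pr[K\ge k]\le(e^2(N+k)/k^2)^k$. Hence $\mathbb EK\le(e+o(1))\sqrt N$, and (6) yields the upper bound in (4).

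For the lower bound, the component $\{f_1\}$ gives $y$ the score $zy$. The component $\{g\}$ selects a longest nondecreasing subsequence of $g(1),\dots,g(N)$, with distinct values $v_1<\dots<v_j$. It chooses $t_i$ strictly between the last selected position with value $v_i$ and the first with value $v_{i+1}$. Its scores are
$$b(v_1)=0,\qquad b(v_{i+1})=b(v_i)-t_i(v_{i+1}-v_i),$$
and are sufficiently negative on all other labels.

The total score of $v_{i+1}$ minus that of $v_i$ is $(z-t_i)(v_{i+1}-v_i)$. Since the $t_i$ increase, every selected position is answered correctly. Breaking ties among equal values at random shows that the expected number of selected positions is at least the expected length of a longest increasing subsequence of a uniform permutation. That length is $(2+o(1))\sqrt N$ (Logan and Shepp, 1977; Vershik and Kerov, 1977). Lemma 5 completes the proof of (4).

For $N=30$ and 14 demonstrations, condition on $g$ at further cells if necessary, so that $|Z|=16$. By (7),
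$$\mathbb EK\le7+\sum_{k=8}^{16}\binom{16}{k}\binom{29+k}{k}30^{-k}<7.87 .$$
The accuracy is thus below $(14+7.87)/30<0.73$.

## C Proof of Theorem 2

For (a) and (b), condition on the inputs and on the entire paths of the demonstrations. This fixes the prompt $P$. Put $n=N-m+1$. The remaining parts of the skills are independent uniform bijections $f_i:\Omega_{i-1}\to\Omega_i$ between sets of size $n$, with $x_m\in\Omega_0$. We remove ties as in Appendix B.1.

**A Separated Pair.** Suppose $f_i$ and $f_j$ never co-occur, with $i<j$. Condition on all other skills. Write $f_i=\pi^t\circ f'$, where $\pi$ is a fixed $n$-cycle on $\Omega_i$, and $t\in\mathbb Z_n$ and $f'$ are independent and uniform. Condition also on $f'$.

The point $z\in\Omega_{j-1}$ reached by the query is now uniform and determines $f_i$. The answer is $G(z)$, where $G=f_L\circ\dots\circ f_j$ is a uniform bijection that is independent of $z$ and determines $f_j$. By (1), the score has the form $c(z,y)+b(y)$, where only $b$ depends on $G$.

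By Lemma 4, there are at most $\binom nk^2$ injective realizable labelings of $k$ points of $\Omega_{j-1}$ by elements of $\Omega_L$. The bijection $G$ extends each with probability $(n-k)!/n!$. So the number $K$ of correctly answered points satisfies
$$\Pr[K\ge k]\le\binom nk\frac1{k!}\le\left(\frac{e^2n}{k^2}\right)^k .$$
This is at most $2^{-k}$ for $k\ge e\sqrt{2n}$. Hence $\mathbb EK\le e\sqrt{2n}+1/8\le4\sqrt n$, which proves (a).

**An Arbitrary Pattern.** We use the density Hales–Jewett theorem (Furstenberg and Katznelson, 1991): for every finite alphabet $B$ and every $\delta>0$, if $\ell$ is large enough, each subset of $B^\ell$ of density at least $\delta$ contains a combinatorial line. Such a line is obtained by letting a nonempty set of coordinates take a common value ranging over $B$, with the other coordinates fixed.

Let $\ell=\lfloor\log_2n\rfloor$ and $V=\mathbb F_2^\ell$, and choose a set $X\supseteq V$ of size $n$. For $t\in V$, let $T_t$ translate $V$ by $t$ and fix $X\setminus V$. Fix a bijection $\varphi_0:X\to\Omega_0$ with $\varphi_0(0)=x_m$, and draw independent uniform bijections $\varphi_i:X\to\Omega_i$. Each $\mathbf t\in V^L$ defines a world by
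$$f_i=\varphi_i\circ T_{t_i}\circ\varphi_{i-1}^{-1}.$$
For every fixed $\mathbf t$, this world has the required distribution, and its answer is $\varphi_L(t_1+\dots+t_L)$. The accuracy is therefore at most the expected density of the set $E\subseteq V^L$ on which the answer is predicted correctly.

Fix the $\varphi_i$, and identify $V^L$ with $(\mathbb F_2^L)^\ell$. A combinatorial line has the form
$$\{(t_1+\omega_1v,\dots,t_L+\omega_Lv):\omega\in\{0,1\}^L\},\qquad v\ne0 .$$
Its worlds have one answer $y$ when $|\omega|$ is even and a different answer $y'$ when $|\omega|$ is odd. Let $\Delta(\omega)$ be the score of $y$ minus that of $y'$.

If the line lay in $E$, every term of $\sum_\omega(-1)^{|\omega|}\Delta(\omega)$ would be positive. But by (1), $\Delta$ is a sum of functions that each ignore a coordinate of $\omega$, so this alternating sum is zero. Thus $E$ contains no line, and its density tends to zero uniformly as $\ell\to\infty$. This proves (b).

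**Construction.** Choose $H\subseteq\Omega^L$ by including each tuple independently with probability $\delta$. Let $z_1,\dots,z_L$ be the path of the query. For a candidate $y$, let $z'_1,\dots,z'_L=y$ be the path ending at $y$. The component omitting $f_i$ votes for $y$ if
$$(z_1,\dots,z_{i-1},z'_i,\dots,z'_L)\in H .$$
It computes the first part forward from $x_m$ and the second part backward from $y$, without using $f_i$.

For the correct answer, all $L$ tuples equal the query path. For a wrong answer, the two paths differ at every level, so the $i$-th tuple differs from the query path in exactly the coordinates $i,\dots,L$. These $L$ tuples and the query path are therefore all distinct. The bound (8) applies again, and fixing $H$ and applying Lemma 5 proves (c). ∎

## D Proof of Theorem 3

**A Source That Recombines.** Choose one skill uniformly, let $S$ be its singleton, and print $n$ independent $S$-lines.

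Consider the prompt followed by a correct, incomplete part of line $m$. Since $m\ge2$, this context contains $s$, so all its occurrences are aligned with the lines of a document. It has positive weight under every component. Under the component that owns the next column, the next token is certainly correct. Under every other component, it is uniform on $\Omega$. The correct token is therefore the unique maximizer of (1). Induction over the columns proves (a).

**Choosing a Competing Token.** For (b), we may assume $m^2\le N$. Let $k$ be the largest size of a member of $\mathcal S$. Among the members of size $k$, choose $S^*$ so that its first missing column, numbered $j$, is as late as possible.

Let $U$ be the prompt followed by the correct tokens through column $j$ of line $m$. Let $U'$ be $U$ with its last token replaced by $x_m$. The $S^*$-script prints $U'$ with probability $N^{-\kappa}$, where
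$$\kappa=(m-1)(L+1-k)+1 .$$
If greedy decoding predicts column $j$ correctly from the correct prefix, then
$$W(U)\ge W(U')\ge\varepsilon N^{-\kappa}.\tag{9}$$

**Bounding the Weight of the Correct Token.** For every $S\in\mathcal S$, the string $U$ has at least $(m-1)(L-k)+1$ entries in columns outside $S$. If $|S|=k$, this holds because $S$ misses one of the first $j$ columns. If $|S|<k$, the demonstrations alone supply that many, as $m\ge2$.

Let $\mathcal E$ be the event that the $m$ inputs reach distinct cells of $\Omega^r$. Its complement has probability at most $\binom m2/N$. Condition on the skills in $S$. Each input sequence has probability
$$\frac1{N(N-1)\cdots(N-m+1)}\le2N^{-m}.$$
On $\mathcal E$, the entries in columns outside $S$ are values of independent random functions at distinct arguments. So for every string $u$,
$$\Pr[U=u,\ \mathcal E\mid\text{skills in }S]\le2N^{-m}N^{-(m-1)(L-k)-1}=2N^{-\kappa-1}.$$

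The function $W_S$ is determined by the skills in $S$. Also, a document has at most as many substring occurrences of a given positive length as it has tokens. Summing over $S$ and over strings $u$ of length $|U|$ gives
$$\mathbb E\big[W(U)\mathbf 1_{\mathcal E}\big]\le2N^{-\kappa-1}\,\mathbb E\sum_S\sum_uW_S(u)\le2\Lambda N^{-\kappa-1}.$$
By Markov's inequality, (9) and $\mathcal E$ hold together with probability at most $2\Lambda/(\varepsilon N)$. Adding the probability of the complement of $\mathcal E$ proves (b). ∎
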